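\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage{lmodern,enumerate,fullpage}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\allowdisplaybreaks

\begin{document}

\title{Minimality of the lexicographic past, up to finite sets, in the central limit theorem for weakly dependent random fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The central limit theorem for $\theta$-lex weakly dependent random fields on $\Z^m$ assumes a bound on the dependence between one variable and its distant lexicographic past. We show that no infinite set of sites can be removed from this past. For any infinite set $R$ of lags and any strictly positive rate, we construct a stationary ergodic field of pairwise independent random signs with two properties: the dependence of the variable at the origin on the distant sites outside $R\cup(-R)$ decays at least at that rate, and the normalized partial sums have a non-Gaussian subsequential limit. The same field shows that no infinite symmetric set can be removed from the $\alpha_{\infty,1}$-mixing condition. We then prove that the past of a translation invariant partial order can replace the lexicographic past if and only if all but finitely many sites are comparable with the origin. Finally, strict positivity of the rate cannot be dropped. For the lags $-10^je_1$, exact independence from the remaining distant past, together with a finite variance, implies the central limit theorem on cubes.
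\end{abstract}

\noindent{\it MSC 2020: primary 60F05, 60G60; secondary 60G10, 60G15, 42A55.}\\[2mm]
{\it Keywords: stationary random fields, weak dependence, central limit theorems, lexicographic order, pairwise independence, lacunary sets.}

\section{Introduction}

Inference for data observed in space and time relies on central limit theorems whose assumptions can be checked in a given model. A convenient type of assumption bounds the dependence between a single variable $X_0$ and a set of distant variables. Bolthausen \cite{B1982} uses such a coefficient, $\alpha_{\infty,1}$, together with further mixing coefficients. Dedecker \cite{D1998} shows that this coefficient alone suffices, as a consequence of a projective criterion that involves only the sites preceding the origin in the lexicographic order. Building on this criterion and on \cite{DD2003}, Curato, Stelzer and Str\"oh \cite{CSS} introduce $\theta$-lex weak dependence. They prove a central limit theorem for fields on $\Z^m$ with $2+\delta$ moments and coefficients of order $h^{-\alpha}$, $\alpha>m(1+1/\delta)$. Discarding half of the lattice is what allows them to treat causal mixed moving average and ambit fields.

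A condition of this type can be weakened by slowing down the rate, by bounding the number of distant sites, or by discarding more of the lattice. The first two possibilities have been studied in depth for processes. Counterexamples at the critical strong mixing rates are given in \cite{DMR1994,B1997} and, for reversible Markov chains, in \cite{B2025}. Herrndorf \cite{H1983} shows that no positive rate suffices if only second moments are assumed. Concerning the number of sites, Janson \cite{J1988} and Bradley \cite{B1989} construct pairwise independent stationary counterexamples, and Bradley and Pruss \cite{BP2009} construct bounded $N$-tuplewise independent ones for every $N$.

We study the third possibility. The closest earlier result known to us is the product field of Wang and Woodroofe \cite{WW2013}, whose mechanism is analyzed in \cite{GLV2024,V2026}. If $X_{(i,j)}=\xi_i\xi'_j$ with independent symmetric signs, then $X_0$ is independent of the variables in the half-plane $\{i<0\}$, while the normalized sums converge to a product of two normal variables. Thus a whole half-line cannot be removed from the lexicographic past of $\Z^2$. This example gives no information on a sparse set of lags, such as the powers of ten, where one might expect the few neglected variables to be harmless.

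We show that \emph{every} infinite set of lags is needed, in every dimension $m\geq1$. No moment assumption and no strictly positive rate compensates for its removal, even if the corresponding part of the future is controlled as well. The counterexample is bounded, ergodic and pairwise independent, so its sums have exactly the variance of the independent case. Together with an extension of the theorem in \cite{CSS} to all translation invariant total orders, it yields a characterization of the partial orders for which that theorem holds.

The counterexample is itself sharp in the following sense. If the removed lags are the powers of ten on the first axis and the coefficients vanish from some distance on, then the central limit theorem on cubes holds. Arbitrarily fast decay and exact independence therefore lead to opposite conclusions.

Our field is the sign of a Gaussian field with a random covariance matrix. At each of infinitely many scales we spread a fixed amount of correlation, with a random sign, over many of the removed lags. This makes the variance of the sum random at that scale. The difficulty is to keep the covariance matrix positive definite, since the norms of these perturbations are not summable. We add a quadratic correction that restores positivity and is odd in the random signs near any given site. It therefore averages out when a single variable is compared with distant ones.

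The paper is organized as follows. Section \ref{sec2} defines the dependence coefficients and states the counterexample and the characterization. Section \ref{sec3} constructs the field and gives its properties. Section \ref{sec4} treats exact independence for a lacunary set of lags. The longer proofs are collected in Section \ref{sec5}.

\section{Weak dependence and central limit theorems}\label{sec2}

\subsection{Notations}

We write $|x|$ for the maximum norm of $x\in\Z^m$, $|\Gamma|$ for the cardinality of a set, and $\Z^m_*=\Z^m\setminus\{0\}$. For $A\subset\Z^m_*$ and $h\in\N=\{1,2,\ldots\}$, let $A^h=\{k\in A:|k|\geq h\}$. The lexicographic past $V_{lex}$ consists of the sites whose first non-zero coordinate is negative. For matrices, $\norm{\cdot}$ is the operator norm, $\norm{\cdot}_F$ the Frobenius norm and $\succeq$ the positive semidefinite order.

Stationarity is meant in the strict sense. For a stationary real-valued field $X=(X_x)_{x\in\Z^m}$, we set $X_\Gamma=(X_x)_{x\in\Gamma}$, $\F_\Gamma=\sigma(X_\Gamma)$ and $S_X(\Gamma)=\sum_{x\in\Gamma}X_x$. The $\sigma$-algebra of shift invariant events of $X$ is denoted by $\I$. A \emph{sampling sequence} is a sequence of finite sets $D_n\subset\Z^m$ with $|D_n|\to\infty$ and $|\partial D_n|/|D_n|\to0$, where $\partial D$ is the set of points of $D$ at distance one from its complement. In this case $|D_n\triangle(D_n+z)|=o(|D_n|)$ for each $z\in\Z^m$.

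\subsection{Weak dependence properties}

\begin{Definition}
Let $A\subset\Z^m_*$ and let $X$ be a stationary integrable field. For $h\in\N$, set
\[
\theta_A(h)=\sup_g\norm{E[g(X_0)|\F_{A^h}]-E[g(X_0)]}_1,
\]
where $g$ ranges over the bounded $1$-Lipschitz functions.
\end{Definition}

Equivalently, $\theta_A(h)$ is the supremum of $|Cov(F(X_\Gamma),g(X_0))|$ over these $g$, finite $\Gamma\subset A^h$ and measurable $F$ with $|F|\leq1$. For $A=V_{lex}$ we recover the $\theta$-lex-coefficients, see \cite[Lemma 5.1]{CSS}. If $X_0$ is a symmetric random sign, then
\begin{equation}\label{eq:signs}
\theta_A(h)=\norm{E[X_0|\F_{A^h}]}_1=4\,\alpha(\F_{A^h},\sigma(X_0)),
\end{equation}
where $\alpha(\cdot,\cdot)$ is the strong mixing coefficient. For $A=\Z^m_*$ the last expression is $4\alpha_{\infty,1}(h)$.

\begin{Definition}
A set $V\subset\Z^m_*$ is a \emph{past} if $V+V\subset V$. It is \emph{total} if $V\cup(-V)=\Z^m_*$.
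\end{Definition}

Declaring $x\prec y$ when $x-y\in V$ identifies pasts with translation invariant partial orders, and total pasts with total orders.

\subsection{Central limit theorems relative to a set of lags}\label{sec2-3}

The conclusion we are interested in is that
\begin{equation}\label{eq:clt}
\sigma^2=\sum_{k\in\Z^m}E[X_0X_k|\I]\geq0
\qquad\text{and}\qquad
\frac{S_X(D_n)}{|D_n|^{1/2}}\xrightarrow[n\to\infty]{d}\varepsilon\sigma,
\end{equation}
where the series converges absolutely in $L^1$, and $\varepsilon$ is standard normal and independent of $\sigma$.

\begin{Definition}
A set $A\subset\Z^m_*$ is \emph{admissible} if (\ref{eq:clt}) holds for every sampling sequence and every stationary centered field satisfying $E[|X_0|^{2+\delta}]<\infty$ and $\theta_A(h)=\mathcal O(h^{-\alpha})$ for some $\delta>0$ and $\alpha>m(1+1/\delta)$.
\end{Definition}

In this terminology, \cite[Theorem 2.9]{CSS} states that $V_{lex}$ is admissible. Our main result is the following.

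\begin{Theorem}\label{thm:main}
Let $m\geq1$, let $R\subset\Z^m_*$ be infinite, let $\vartheta(h)>0$ for all $h\in\N$, and let $(D_n)$ be a sampling sequence. There is a stationary field $X$ with $P(X_0=1)=P(X_0=-1)=\frac12$ and the following properties.
\begin{enumerate}[(i)]
\item The variables $X_x$ are pairwise independent, $X$ is mixing in the sense of ergodic theory, and $\alpha_{\infty,1}(h)\to0$.
\item For $A=\Z^m_*\setminus(R\cup(-R))$ we have $\theta_A(h)\leq\vartheta(h)$ for all $h\in\N$.
\item Along a subsequence $(n_k)$,
\begin{equation}\label{eq:limit}
\frac{S_X(D_{n_k})}{|D_{n_k}|^{1/2}}\xrightarrow[k\to\infty]{d}
\frac12N\Big(0,1-\frac1{2\pi}\Big)+\frac12N\Big(0,1+\frac1{2\pi}\Big),
\end{equation}
where the right-hand side denotes the mixture of the two laws.
\end{enumerate}
\end{Theorem}
\begin{proof}
See Section \ref{sec3-4}.
\end{proof}

\begin{Remark}
By (i) we have $\sigma^2=1$, so (\ref{eq:clt}) fails. By the convergence of types theorem, no other deterministic centering and scaling gives a non-degenerate normal limit along $(D_n)$. By (\ref{eq:signs}), the bound in (ii) also holds for the strong mixing coefficient between $X_0$ and $\F_{A^h}$.
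\end{Remark}

On the positive side, any translation invariant total order will do, for instance one defined by a hyperplane with irrational slope. The proof adapts the Lindeberg method of \cite{D1998}.

\begin{Proposition}\label{prop:total}
Every total past is admissible.
\end{Proposition}
\begin{proof}
See Section \ref{sec5-1}.
\end{proof}

\begin{Theorem}\label{thm:char}
If $A\subset\Z^m_*$ is admissible, then $\Z^m\setminus(A\cup(-A))$ is finite. The converse holds if $A$ is symmetric or contained in a past. In particular:
\begin{enumerate}[(i)]
\item for $R\subset V_{lex}$, the set $V_{lex}\setminus R$ is admissible if and only if $R$ is finite;
\item a past is admissible if and only if all but finitely many sites are comparable with the origin.
\end{enumerate}
\end{Theorem}
\begin{proof}
See Section \ref{sec5-1}.
\end{proof}

For sets that are neither symmetric nor contained in a past, we prove only necessity. Moreover, the results concern general stationary fields. We do not claim that the counterexample is a mixed moving average or an ambit field.

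\section{Signs of conditionally Gaussian fields}\label{sec3}

Throughout this section $R$, $\vartheta$ and $(D_n)$ are as in Theorem \ref{thm:main}. Level $k\in\N$ of the construction uses a finite set of lags $R_k$ and an integer $\ell_k\geq1$. Both are chosen in Section \ref{sec3-4}.

\subsection{Preliminaries}

We need nested random partitions of $\Z^m$. Nested blocks and sign symmetries also underlie \cite{BP2009}. To form the blocks we use the device of minimal random labels, as in \cite{CKR2005}.

Let $U_k(z)$ and $\xi_k(z)$, $k\in\N$, $z\in\Z^m$, be independent, with $U_k(z)$ uniform on $[0,1]$ and $\xi_k(z)$ a symmetric sign. Let $\mathcal E$ be the $\sigma$-algebra they generate. Denote by $c_k(x)$ the almost surely unique site of $x+[-\ell_k,\ell_k]^m$ at which $U_k$ is smallest, and by $\min B$ the lexicographically first point of a finite set $B$.

The \emph{$0$-blocks} are the singletons. The \emph{$k$-blocks} are unions of $(k-1)$-blocks, where $B$ and $B'$ are put together if and only if $c_k(\min B)=c_k(\min B')$. A $k$-block has diameter at most $L_k$ and at most $b_k$ elements, where
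\[
L_0=0,\qquad L_k=2\ell_k+2L_{k-1},\qquad b_k=(L_k+1)^m.
\]
A block is always regarded together with its level. For $k\geq1$, the \emph{sign} of a $k$-block $B$ is $\xi(B)=\xi_k(\min B)$. The \emph{signs inside} $B$ are the signs of the $j$-blocks contained in $B$ with $1\leq j\leq k$. Given $U=(U_k(z))_{k,z}$, all blocks are fixed and their signs are independent and symmetric.

\begin{Lemma}\label{lem:block}
Fix $\ell_1,\ldots,\ell_{k-1}$ and a finite set $D$. The probability that $D$ lies in one $k$-block tends to one as $\ell_k\to\infty$.
\end{Lemma}
\begin{proof}
Choose $a\in\N$ such that $[-a,a]^m$ contains all sites within distance $L_{k-1}$ of $D$. With probability tending to one, the minimum of $U_k$ over $[-\ell_k-a,\ell_k+a]^m$ is attained in $[-\ell_k+a,\ell_k-a]^m$. In that case $c_k$ is constant on $[-a,a]^m$.
\end{proof}

\subsection{The random covariance matrix}\label{sec3-2}

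We impose the following condition at each level.
\begin{enumerate}
\item[(H1)] $R_k$ is a non-empty finite symmetric subset of $\{r\in R\cup(-R):|r|>L_{k-1}\}$, and
\[
\rho_k:=2^{k+1}\Big(\frac{b_{k-1}}{|R_k|}\Big)^{1/2}\leq 2^{-k-3}\,b_{k-1}^{-1/2}\min\{1,\vartheta(1),\ldots,\vartheta(L_{k-1})\}.
\]
\end{enumerate}
All matrices of level $k$ below are symmetric, indexed by $\Z^m$, and block diagonal with respect to the $k$-blocks. They are thus direct sums of finite matrices.

Let $T_k(x,y)=1/|R_k|$ if $x-y\in R_k$ and $x,y$ lie in the same $k$-block, and let $T_k(x,y)=0$ otherwise. Put $Q_k=(T_k^2)^{1/2}$. Let $\Xi_k$ be the diagonal matrix whose entry at $x$ is the sign of the $k$-block of $x$. Starting from $M_0=0$ and $C_0=\Id$, define
\begin{align}
M_k&=M_{k-1}-\tfrac12(Q_kM_{k-1}+M_{k-1}Q_k)+\tfrac14\Xi_kT_k,\label{eq:M}\\
H_k&=2^{k+1}M_{k-1}Q_kM_{k-1},\label{eq:H}\\
C_k&=C_{k-1}+\Delta_k,\qquad \Delta_k=\tfrac14\Xi_kT_k+H_k-H_k^\circ.\label{eq:C}
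\end{align}
Here $H_k^\circ$ is obtained from $H_k$ by setting to zero all entries between different $(k-1)$-blocks.

The term $\frac14\Xi_kT_k$ is the correlation placed on the removed lags, and $H_k-H_k^\circ$ is the correction. The auxiliary matrix $M_k$ stays bounded and, up to a small error, bounds $C_k-\Id$ from below.

\begin{Proposition}\label{prop:matrix}
Assume (H1) up to level $k$. Then $\norm{M_k}\leq\frac12$, $\norm{H_k^\circ}\leq\rho_k/4$, and each row of $\Delta_k$ has Euclidean norm at most $\rho_k$. Moreover, $C_k$ has unit diagonal and
\[
2^{k+1}\Id\succeq C_k\succeq\tfrac14\Id.
\]
\end{Proposition}
\begin{proof}
See Section \ref{sec5-2}.
\end{proof}

Assume (H1) at all levels. The entry $\Delta_j(x,y)$ vanishes unless $x$ and $y$ lie in different $(j-1)$-blocks $B$ and $B'$ of the same $j$-block $\hat B$. Hence $C=\lim_kC_k$ exists entrywise, and for such $x,y$,
\begin{equation}\label{eq:entry}
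C(x,y)=\Delta_j(x,y)=\frac{\xi(\hat B)}4T_j(x,y)+2^{j+1}\!\!\sum_{x'\in B,\,y'\in B'}\!\!M_{j-1}(x,x')Q_j(x',y')M_{j-1}(y',y).
\end{equation}
The matrices $T_j$ and $Q_j$ depend only on $U$. By (\ref{eq:M}), given $U$, the restriction of $M_{j-1}$ to $B$ is a linear function of the signs inside $B$. Reversing these signs therefore reverses the sum in (\ref{eq:entry}), and reversing $\xi(\hat B)$ as well reverses the whole entry. Consequently,
\begin{equation}\label{eq:sym}
\text{each entry of $\Delta_j$ and each entry of $H_j-H_j^\circ$ has a symmetric law.}
\end{equation}

\begin{Definition}\label{def:field}
Conditionally on $\mathcal E$, let $Y$ be a centered Gaussian field with covariance matrix $C$. We set $X_x=\sign(Y_x)$ for $x\in\Z^m$.
\end{Definition}

Every step commutes with translations. Thus $X$ is a stationary field of symmetric signs.

\subsection{Weak dependence properties}\label{sec3-3}

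\begin{Proposition}\label{prop:dep}
If (H1) holds at all levels, then the field of Definition \ref{def:field} satisfies (i) and (ii) of Theorem \ref{thm:main}.
\end{Proposition}
\begin{proof}
See Section \ref{sec5-2}.
\end{proof}

\subsection{The sample mean}\label{sec3-4}

For a correlation matrix $K$ and a finite set $D$, put
\[
v(K,D)=\frac2{\pi|D|}\sum_{x,y\in D}\arcsin K(x,y).
\]
Sheppard's formula $E[X_xX_y|\mathcal E]=\frac2\pi\arcsin C(x,y)$ shows that $v(C,D)$ is the conditional variance of $|D|^{-1/2}S_X(D)$. We impose two further conditions, which involve integers $n_1<n_2<\cdots$.
\begin{enumerate}
\item[(H2)] The set $D=D_{n_k}$ satisfies $|D|\geq2^{30k}$, $\norm{v(C_{k-1},D)-1}_1\leq1/k$, and $|D\cap(D+r)|\geq(1-1/k)|D|$ for all $r\in R_k$.
\item[(H3)] The event $\Omega_k$ that $D_{n_k}$ lies in one $k$-block has probability at least $1-1/k$.
\end{enumerate}

\begin{Proposition}\label{prop:limit}
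If (H1), (H2) and (H3) hold at all levels, then (\ref{eq:limit}) holds.
\end{Proposition}
\begin{proof}
See Section \ref{sec5-3}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Propositions \ref{prop:dep} and \ref{prop:limit}, it remains to choose the parameters. Suppose that the levels below $k$ are fixed, and with them $L_{k-1}$ and $C_{k-1}$. Since $R$ is infinite, we can choose $R_k$ so large that (H1) holds.

Next, consider the field $x\mapsto\frac2\pi\sum_y\arcsin C_{k-1}(x,y)$. It is bounded and stationary, and it has mean one by (\ref{eq:sym}). Its value at $x$ depends only on labels and signs within a bounded distance of $x$. Its average over $D_n$ therefore tends to one in $L^2$. This average differs from $v(C_{k-1},D_n)$ only through the $o(|D_n|)$ sites within distance $L_{k-1}$ of the complement of $D_n$. Hence (H2) holds for all large $n_k$.

Finally, having fixed $n_k$, we choose $\ell_k$ by Lemma \ref{lem:block} so that (H3) holds.
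\end{proof}

\section{Lacunary sets of lags}\label{sec4}

We now show that Theorem \ref{thm:main} becomes false if $\vartheta$ is allowed to vanish. Let $e_1=(1,0,\ldots,0)$ and $r_j=10^je_1$. In this section,
\[
R=\{-r_j:j\in\N\}\qquad\text{and}\qquad A=V_{lex}\setminus R.
\]

\begin{Theorem}\label{thm:lac}
Let $X$ be a stationary centered field with $E[X_0^2]<\infty$ and $\theta_A(h_0)=0$ for some $h_0\in\N$. Then (\ref{eq:clt}) holds for $D_n=\{1,\ldots,n\}^m$.
\end{Theorem}
\begin{proof}
See Section \ref{sec5-4}.
\end{proof}

Thus, for this set $R$, these cubes and a non-negative sequence $\vartheta$, a field as in Theorem \ref{thm:main} exists if and only if $\vartheta(h)>0$ for every $h$.

The proof rests on a weighted bound for the covariances along $R$. It is a version, with random weights, of the Riesz product argument for Sidon's theorem on lacunary series \cite[Chapter VI]{Z}. Let $\mathcal N$ be the set of finite sums $\sum_{j\geq1}a_j10^j$ with $a_j\in\{-2,\ldots,2\}$. Fix $j_0\in\N$ with $10^{j_0}\geq h_0$, and put
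\[
G=\{z\in\Z^m:z_1\leq-h_0,\ z_1\notin\mathcal N\}\subset A^{h_0}.
\]

\begin{Lemma}\label{lem:riesz}
Let $X$ be as in Theorem \ref{thm:lac}, and let $Z_x=g(X_x)$ be centered and square integrable. For every bounded real $\F_G$-measurable $W$,
\[
\sum_{j\geq j_0}\norm{E[WZ_0Z_{-r_j}|\I]}_1\leq2\norm W_2\norm{Z_0}_2^2.
\]
\end{Lemma}
\begin{proof}
See Section \ref{sec5-4}.
\end{proof}

\section{Proofs}\label{sec5}

\subsection{Proofs of Section \ref{sec2-3}}\label{sec5-1}

We begin with two facts that are used again in Section \ref{sec5-4}.

First, if $\Lambda\subset\Z^m$ contains a translate of every finite set, then $\I\subset\F_\Lambda$ up to null sets. Indeed, an invariant event can be approximated by events depending on finitely many sites, and these can be shifted into $\Lambda$. This applies to $x+V^h$ for a total past $V$: shift the largest element of the finite set to $x+nv$, with $v\in V$ and $n$ large.

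Second, for a centered square integrable field $Z_x=g(X_x)$, let
\[
\kappa(Z)=\sum_{k\in\Z^m}\norm{E[Z_0Z_k|\I]}_1.
\]
If $\kappa(Z)<\infty$, then
\begin{equation}\label{eq:var}
E[S_Z(\Gamma)^2]\leq\kappa(Z)|\Gamma|\quad\text{for all finite }\Gamma,
\end{equation}
and $E[S_Z(D_n)^2|\I]/|D_n|$ converges in $L^1$ to $\sigma^2(Z)=\sum_kE[Z_0Z_k|\I]$. In particular $\sigma^2(Z)\geq0$. Let $X^{(t)}_x$ be $(-t)\vee X_x\wedge t$ minus its mean, and suppose that
\begin{equation}\label{eq:trunc}
\kappa(X)<\infty,\qquad\kappa(X^{(t)})<\infty\ \text{ for all }t>0,\qquad\lim_{t\to\infty}\kappa(X-X^{(t)})=0.
\end{equation}
The conditional Minkowski inequality gives $\norm{\sigma(X)-\sigma(X^{(t)})}_2^2\leq\kappa(X-X^{(t)})$. Together with (\ref{eq:var}), this shows that (\ref{eq:clt}) for $X$ follows from (\ref{eq:clt}) for the bounded fields $X^{(t)}$.

\begin{Lemma}\label{lem:lind}
Let $V$ be a total past and $(D_n)$ a sampling sequence. Let $Z_x=g(X_x)$ be bounded and centered with $\kappa(Z)<\infty$. Write $D=D_n$, $N=|D|$ and $\sigma^2=\sigma^2(Z)$. For $u\in\R$, $a>0$, $x\in\Z^m$ and $\Lambda\subset V$, define
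\[
\varphi_x(\Lambda)=\mathbf 1_{\{\sigma^2\leq a\}}\exp\Big(\frac{iu}{\sqrt N}S_Z(D\cap(x+\Lambda))-\frac{u^2\sigma^2}{2N}|D\setminus(x+V)|\Big).
\]
If, for all $u$ and $a$,
\begin{equation}\label{eq:far}
\lim_{h\to\infty}\limsup_{n\to\infty}\frac1{\sqrt N}\sum_{x\in D}\big|E[Z_x\varphi_x(V^h)]\big|=0,
\end{equation}
then $Z$ satisfies (\ref{eq:clt}) along $(D_n)$.
\end{Lemma}
\begin{proof}
Write $\varphi_x=\varphi_x(V)$, so that $|\varphi_x|\leq1$. Telescoping along the order defined by $V$ gives
\begin{align*}
d_n&:=E\Big[\mathbf 1_{\{\sigma^2\leq a\}}\big(e^{iuS_Z(D)/\sqrt N}-e^{-u^2\sigma^2/2}\big)\Big]
=\sum_{x\in D}E\Big[\varphi_x\big(e^{iuZ_x/\sqrt N+u^2\sigma^2/(2N)}-1\big)\Big]\\
&=\sum_{x\in D}E\Big[\varphi_x\Big(\frac{iuZ_x}{\sqrt N}-\frac{u^2(Z_x^2-\sigma^2)}{2N}\Big)\Big]+\mathcal O(N^{-1/2}).
\end{align*}
Fix $h$. Uniformly in $x$,
\[
\varphi_x=\varphi_x(V^h)+\frac{iu}{\sqrt N}\,\varphi_x\,S_Z\big(D\cap(x+(V\setminus V^h))\big)+\mathcal O(N^{-1}),
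\]
and $x+(V\setminus V^h)\subset D$ for all but $o(N)$ sites $x\in D$. Put $W_x=Z_x^2+2\sum_{k\in V\setminus V^h}Z_xZ_{x+k}$ and $\sigma_h^2=E[W_0|\I]$. We obtain
\begin{equation}\label{eq:dn}
|d_n|\leq\frac{u^2}{2N}\Big|\sum_{x\in D}E[\varphi_x(W_x-\sigma_h^2)]\Big|+\frac{u^2}2\norm{\sigma^2-\sigma_h^2}_1+\frac{|u|}{\sqrt N}\sum_{x\in D}\big|E[Z_x\varphi_x(V^h)]\big|+o(1).
\end{equation}

For fixed $z$, the sets $D\cap(x+V)$ and $D\cap(x+z+V)$ are nested, and their cardinalities differ by at most $|D\triangle(D-z)|=o(N)$. By (\ref{eq:var}), $\sup_x\norm{\varphi_{x+z}-\varphi_x}_1\to0$. Hence we may replace $W_x$ by $W_{x+z}$ in the first term of (\ref{eq:dn}), at a cost of $o(1)$. Averaging over $z$ in a large cube and applying the mean ergodic theorem shows that this term tends to zero.

Now let $h\to\infty$. Since $\sigma_h^2\to\sigma^2$ in $L^1$, condition (\ref{eq:far}) gives $d_n\to0$. Letting $a\to\infty$, we conclude that $E[e^{iuS_Z(D)/\sqrt N}]\to E[e^{-u^2\sigma^2/2}]$.
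\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:total}]
Let $V$ be a total past, $p=2+\delta$, and let $Z$ be one of the fields $X$, $X^{(t)}$ and $X-X^{(t)}$. Then $Z_0$ is a centered $1$-Lipschitz function of $X_0$, and $\norm{Z_0}_p\leq2\norm{X_0}_p$. Approximation by bounded functions gives $\norm{E[Z_0|\F_{V^h}]}_1\leq\theta_V(h)$. For $k\in V$, H\"older's inequality and interpolation between $L^1$ and $L^p$ yield
\[
\norm{E[Z_0Z_k|\I]}_1\leq\norm{Z_k}_p\norm{E[Z_0|\F_{V^{|k|}}]}_{p/(p-1)}\leq c\,\theta_V(|k|)^{\delta/(1+\delta)},
\]
with $c$ independent of $k$ and $t$. The same bound holds for $-k$ by stationarity. It is summable because $\alpha\delta/(1+\delta)>m$. Dominated convergence gives (\ref{eq:trunc}).

It remains to check (\ref{eq:far}) for $Z=X^{(t)}$. For large $l$, the variable $\varphi_x(V^l)$ is $\I$-measurable, and $E[Z_x|\I]=0$ since $\theta_V(h)\to0$. Moreover, $\varphi_x(V^l)-\varphi_x(V^{l+1})$ is $\F_{x+V^l}$-measurable and bounded by $c'l^{m-1}N^{-1/2}$, where $c'$ depends only on $m$, $u$ and $t$. Thus
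\[
\big|E[Z_x\varphi_x(V^h)]\big|\leq c'N^{-1/2}\sum_{l\geq h}l^{m-1}\theta_V(l),
\]
and (\ref{eq:far}) follows because $\alpha>m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:char}]
If $R=\Z^m_*\setminus(A\cup(-A))$ is infinite, then Theorem \ref{thm:main} with $\vartheta(h)=e^{-h}$ shows that $A$ is not admissible. Suppose now that $R$ is finite. If $A$ is symmetric, then $A^h\supset V_{lex}^h$ for large $h$, and Proposition \ref{prop:total} applies.

If $A$ is contained in a past, then by Zorn's lemma it is contained in a maximal past $V$. We claim that $V$ is total. Otherwise there is $x\neq0$ with $\pm x\notin V$. By maximality, the semigroups generated by $V\cup\{x\}$ and by $V\cup\{-x\}$ both contain $0$. Hence $-ax\in V$ and $bx\in V$ for some $a,b\in\N$, which gives the contradiction $0=b(-ax)+a(bx)\in V$.

Since $V\cap(-A)=\emptyset$, we have $V\setminus A\subset R$. Thus $A^h=V^h$ for large $h$, and Proposition \ref{prop:total} applies again.
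\end{proof}

\subsection{Proofs of Sections \ref{sec3-2} and \ref{sec3-3}}\label{sec5-2}

\begin{proof}[Proof of Proposition \ref{prop:matrix}]
We argue by induction and work within one $k$-block, where $\Xi_k=\pm\Id$. Write $M=M_{k-1}$ and $Q=Q_k$. The matrix $T_k$ is symmetric, with non-negative entries and row sums at most one. Hence $\norm{T_k}\leq1$, and
\[
\Id\succeq Q\succeq0,\qquad Q\succeq\pm T_k,\qquad\Id-Q\succeq(\Id-Q)^2.
\]
For a unit vector $w$, let $q=\langle w,Qw\rangle\in[0,1]$. By (\ref{eq:M}) and $\norm M\leq\frac12$,
\[
|\langle w,M_kw\rangle|\leq|\langle(\Id-Q)w,Mw\rangle|+\tfrac14|\langle w,T_kw\rangle|\leq\tfrac12\sqrt{1-q}+\tfrac14q\leq\tfrac12.
\]
This proves $\norm{M_k}\leq\frac12$.

Since $Q^2=T_k^2$, each column of $Q$ or $T_k$ has norm at most $|R_k|^{-1/2}$. If $w$ is supported in one $(k-1)$-block, then so is $Mw$, and the Cauchy--Schwarz inequality gives
\[
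\norm{H_kw}\leq2^k\norm{QMw}\leq2^k\Big(\frac{b_{k-1}}{|R_k|}\Big)^{1/2}\norm{Mw}\leq\frac{\rho_k}4\norm w.
\]
It follows that $\norm{H_k^\circ}\leq\rho_k/4$, and that each row of $\Delta_k$ has norm at most $\frac14|R_k|^{-1/2}+\rho_k/4\leq\rho_k$. The diagonal of $\Delta_k$ vanishes. Also $\norm{\Delta_k}\leq\frac14+2^{k-1}+\rho_k/4\leq2^k$, whence $\norm{C_k}\leq2^{k+1}$.

For the lower bound we complete the square:
\[
H_k+\tfrac12(QM+MQ)+2^{-k-3}Q=2^{k+1}(M+2^{-k-2}\Id)\,Q\,(M+2^{-k-2}\Id)\succeq0.
\]
The term $\frac14\Xi_kT_k$ cancels when (\ref{eq:M}) is subtracted from (\ref{eq:C}). Using $\rho_k\leq2^{-k-3}$, we get
\[
(C_k-M_k)-(C_{k-1}-M_{k-1})=H_k+\tfrac12(QM+MQ)-H_k^\circ\succeq-2^{-k-2}\Id.
\]
Summing over the levels gives $C_k\succeq M_k+\frac34\Id\succeq\frac14\Id$.
\end{proof}

We use the following standard comparison of Gaussian laws.

\begin{Lemma}\label{lem:tv}
Let $p,p'$ be centered Gaussian densities on $\R^d$ with covariance matrices $K,K'\succeq\frac14\Id$. Then $\int|p-p'|\leq4\norm{K-K'}_F$.
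\end{Lemma}
\begin{proof}
By Pinsker's inequality, $(\int|p-p'|)^2$ is at most the sum of the two Kullback--Leibler divergences between $p$ and $p'$. This sum equals
\[
\tfrac12\operatorname{tr}\big(K^{-1}(K-K')K'^{-1}(K-K')\big)\leq8\norm{K-K'}_F^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:dep}]
\emph{Step 1: separating the block of the origin.}
Let $B_j$ be the $j$-block containing $0$, and fix $k\geq1$. Divide $\Z^m$ into the classes $B_k$, $B_{k+1}\setminus B_k$, $B_{k+2}\setminus B_{k+1},\ldots$ and the complement of $\bigcup_jB_j$. Let $C'$ be obtained from $C$ by setting to zero all entries between different classes. Every finite principal submatrix of $C$ or $C'$ is $\succeq\frac14\Id$.

The only non-zero entries removed are $\Delta_j(x,y)$ with $j>k$, $x\in B_{j-1}$, $y\in B_j\setminus B_{j-1}$, and their transposes. Proposition \ref{prop:matrix} and (H1) give
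\begin{equation}\label{eq:beta}
4\norm{C-C'}_F\leq4\Big(2\sum_{j>k}b_{j-1}\rho_j^2\Big)^{1/2}\leq2^{-k}\min\{1,\vartheta(1),\ldots,\vartheta(L_k)\}=:\beta_k.
\end{equation}
Define $Y'$ and $X'$ as in Definition \ref{def:field}, with $C'$ in place of $C$. By Lemma \ref{lem:tv}, applied conditionally on $\mathcal E$,
\begin{equation}\label{eq:compare}
\big|E[X_0F(X_\Gamma)]-E[X'_0F(X'_\Gamma)]\big|\leq\beta_k
\end{equation}
for every finite $\Gamma\subset\Z^m_*$ and every $F$ with $|F|\leq1$.

\emph{Step 2: proof of (ii).}
Given $h$, choose $k$ with $L_{k-1}<h\leq L_k$, and let $\Gamma\subset A^h$ be finite. Then $\Gamma\cap B_{k-1}=\emptyset$. Condition on $U$ and reverse the signs inside $B_{k-1}$. This preserves the law of the block signs. We claim that it reverses $C'(0,y)$ and preserves $C'(x,y)$ for all $x,y\in\Gamma$.

If $y\notin B_k$, then $C'(0,y)=0$. If $y\in B_k$, then $C'(0,y)$ is given by (\ref{eq:entry}) with $j=k$ and $B=B_{k-1}$. Its first term vanishes because $y\notin R\cup(-R)$, and its second term is reversed. For $k=1$ there are no signs to reverse, but then the second term is zero.

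Now let $x,y\in\Gamma$ be distinct. If they belong to different classes or never share a block, then $C'(x,y)=0$. Otherwise $C'(x,y)$ is given by (\ref{eq:entry}) for some $j$. It depends only on $\xi(\hat B)$ and on the signs inside $B$ and $B'$. We check that none of these is reversed.
\begin{itemize}
\item If $j<k$, then $\hat B$ is disjoint from $B_{k-1}$.
\item If $j=k$, then $B$ and $B'$ differ from $B_{k-1}$, and signs of level $k$ are not reversed.
\item If $j>k$, a reversed sign occurs only if $B$ or $B'$ equals $B_{j-1}$. Then one of $x,y$ lies in $B_{j-1}$ and the other in $B_j\setminus B_{j-1}$, so they belong to different classes. This case was excluded.
\end{itemize}

The claim shows that $(Y'_0,Y'_\Gamma)$ and $(-Y'_0,Y'_\Gamma)$ have the same law. Hence $E[X'_0F(X'_\Gamma)]=0$. By (\ref{eq:compare}) and (\ref{eq:beta}), $|E[X_0F(X_\Gamma)]|\leq\vartheta(h)$. Taking the supremum over $F$ and $\Gamma$ and using (\ref{eq:signs}) proves (ii).

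\emph{Step 3: proof of (i).}
For $x\neq y$, Sheppard's formula and (\ref{eq:sym}) give $E[X_xX_y]=0$. Uncorrelated signs are independent.

If $h>L_k$ and $\Gamma\subset(\Z^m_*)^h$ is finite, then $C'(0,y)=0$ for all $y\in\Gamma$. Hence (\ref{eq:compare}) gives $4\alpha_{\infty,1}(h)\leq2^{-k}$.

Finally, let $\Gamma$ be finite and let $F,F'$ be functions on $\{-1,1\}^\Gamma$. We have $|C(x,y)|\leq\sup_{j>k}\rho_j\leq2^{-k}$ whenever $|x-y|>L_k$. By Lemma \ref{lem:tv},
\[
E[F(X_\Gamma)F'(X_{\Gamma+z})|\mathcal E]-E[F(X_\Gamma)|\mathcal E]\,E[F'(X_{\Gamma+z})|\mathcal E]\longrightarrow0
\]
uniformly as $|z|\to\infty$. The last factor is the translate by $z$ of a bounded function of the i.i.d.\ labels and signs. Since i.i.d.\ fields are mixing, so is $X$.
\end{proof}

\subsection{Proofs of Section \ref{sec3-4}}\label{sec5-3}

The next lemma combines smoothing with the second order Poincar\'e argument of Chatterjee \cite{C2009}.

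\begin{Lemma}\label{lem:gauss}
Let $Y$ be a centered Gaussian vector in $\R^N$ whose covariance matrix $K$ has unit diagonal and satisfies $\norm K\leq\lambda$. Let $S=N^{-1/2}\sum_x\sign(Y_x)$. Then, for all $u\in\R$,
\[
\big|E[e^{iuS}]-e^{-u^2E[S^2]/2}\big|\leq(|u|+2u^2)\lambda^{3/2}N^{-1/14}.
\]
\end{Lemma}
\begin{proof}
Note that $\lambda\geq1$. By the Schur product theorem, the entrywise powers of $K$ of order $q\geq1$ have norm at most $\lambda$. The Hermite expansion therefore gives
\[
Var\Big(\sum_xf(Y_x)\Big)\leq\lambda N\,Var(f(Y_1))
\]
for every bounded $f$. Let $s=N^{-1/7}$ and $g(y)=\tanh(y/s)$. Then $|g'|\leq s^{-1}$, $|g''|\leq s^{-2}$ and $E[(\sign(Y_1)-g(Y_1))^2]\leq s$. For $F=N^{-1/2}\sum_xg(Y_x)$ we obtain
\begin{equation}\label{eq:smooth}
\norm{S-F}_2\leq\sqrt{\lambda s},\qquad|E[S^2]-E[F^2]|\leq2\lambda\sqrt s.
\end{equation}

Let $\tilde Y$ be an independent copy of $Y$, and set
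\[
\Theta=\frac1N\int_0^1\big\langle g'(Y),Kg'(tY+\sqrt{1-t^2}\,\tilde Y)\big\rangle\,dt,
\]
where $g'$ acts coordinatewise. The Gaussian covariance identity gives $E[F\psi(F)]=E[\Theta\psi'(F)]$ for smooth $\psi$ with bounded derivative. In particular $E[\Theta]=E[F^2]$.

As a function of $(Y,\tilde Y)$, the variable $\Theta$ has Lipschitz constant at most $2\lambda s^{-3}N^{-1/2}$. By the Gaussian Poincar\'e inequality, $Var(\Theta)\leq4\lambda^3s^{-6}/N$. The function $\chi(u)=E[e^{iuF}]$ satisfies $\chi'(u)=-uE[\Theta e^{iuF}]$, and so
\[
|\chi'(u)+uE[F^2]\chi(u)|\leq2|u|\lambda^{3/2}N^{-1/14}.
\]
Integration yields $|\chi(u)-e^{-u^2E[F^2]/2}|\leq u^2\lambda^{3/2}N^{-1/14}$. We conclude by (\ref{eq:smooth}).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:limit}]
Write $D=D_{n_k}$ and $N=|D|$, and let $\hat\xi_k$ be the sign of the $k$-block of $\min D$. On $\Omega_k$, the matrices $C$ and $C_k$ agree on $D\times D$. We apply Lemma \ref{lem:gauss} conditionally on $\mathcal E$, with $\lambda=2^{k+1}$ and $N\geq2^{30k}$. Together with (H3), this gives
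\[
E[e^{iuS_X(D)/\sqrt N}]-E[e^{-u^2v(C,D)/2}]\longrightarrow0.
\]
Since $\hat\xi_k$ is a symmetric sign and $v(C,D)\geq0$, it suffices to prove that
\begin{equation}\label{eq:v}
v(C,D)-1-\frac{\hat\xi_k}{2\pi}\longrightarrow0\quad\text{in probability}.
\end{equation}

The matrices $C_{k-1}$ and $\Delta_k$ have disjoint supports, and $|\arcsin t-t|\leq t^2$ on $[-1,1]$. The row bound of Proposition \ref{prop:matrix} shows that, on $\Omega_k$,
\[
\Big|v(C,D)-v(C_{k-1},D)-\frac{\hat\xi_k}{2\pi N}\langle\mathbf 1_D,T_k\mathbf 1_D\rangle-\frac2{\pi N}\langle\mathbf 1_D,(H_k-H_k^\circ)\mathbf 1_D\rangle\Big|\leq\rho_k^2.
\]
By (H2), $v(C_{k-1},D)\to1$ in $L^1$, and on $\Omega_k$ we have $1-1/k\leq N^{-1}\langle\mathbf 1_D,T_k\mathbf 1_D\rangle\leq1$.

It remains to bound the correction. By (\ref{eq:H}), both $H_k$ and $H_k^\circ$ are positive semidefinite. By (\ref{eq:sym}), they have the same expectation. Hence
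\[
E\big|\langle\mathbf 1_D,(H_k-H_k^\circ)\mathbf 1_D\rangle\big|\leq2E\langle\mathbf 1_D,H_k^\circ\mathbf 1_D\rangle\leq\tfrac12\rho_kN.
\]
Since $\rho_k\to0$, this proves (\ref{eq:v}).
\end{proof}

\subsection{Proofs of Section \ref{sec4}}\label{sec5-4}

If a sum defining an element of $\mathcal N$ has its leading non-zero digit in position $j$, then its modulus is at least $\frac7910^j$. Thus $0$ has only the trivial representation, and
\begin{equation}\label{eq:count}
|\mathcal N\cap[-n,n]|\leq5^{\log_{10}(2n)}=\mathcal O(n^{0.7}).
\end{equation}
In particular, $G$ contains a translate of every finite set. Hence $\I\subset\F_{x+G}$ up to null sets, for all $x$. The assumption $\theta_A(h_0)=0$ means that $X_x$ is independent of $\F_{x+A^{h_0}}$.

\begin{proof}[Proof of Lemma \ref{lem:riesz}]
Let $J\subset\{j_0,j_0+1,\ldots\}$ have $d\geq2$ elements. For $I\subset J$ put $x_I=\sum_{j\in I}r_j$. Suppose that $|I\triangle I'|\geq2$ and $x_{I'}-x_I\in V_{lex}$. We claim that
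\begin{equation}\label{eq:visible}
\{x_{I'}\}\cup(x_{I'}+G)\cup(x_I+G)\subset x_I+A^{h_0}.
\end{equation}
After subtracting $x_I$, every point on the left has first coordinate at most $-h_0$, so we only have to exclude the points $-r_j$. The equality $x_{I'}-x_I=-r_j$ would force $I\triangle I'=\{j\}$. For $z\in G$, each of the equalities $z=-r_j$ and $x_{I'}-x_I+z=-r_j$ would force $z_1\in\mathcal N$. This proves (\ref{eq:visible}).

Let $\zeta_j$, $j\in J$, be $\I$-measurable complex variables of modulus one, and put $\zeta_I=\prod_{j\in I}\zeta_j$. Denote by $W_x$ the translate of $W$ by $x$, and set
\[
\Phi=\sum_{|I|\text{ even}}\zeta_IW_{x_I}Z_{x_I},\qquad\Psi=\sum_{|I|\text{ odd}}\zeta_IZ_{x_I}.
\]
Any two terms of these sums whose indices satisfy $|I\triangle I'|\geq2$ are orthogonal. Indeed, by (\ref{eq:visible}), the later of $Z_{x_I}$ and $Z_{x_{I'}}$ is centered and independent of the product of all other factors. Since also $W$ is independent of $Z_0$,
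\[
\norm\Phi_2^2=2^{d-1}\norm W_2^2\norm{Z_0}_2^2,\qquad\norm\Psi_2^2=2^{d-1}\norm{Z_0}_2^2.
\]
Only pairs with $|I\triangle I'|=1$ contribute to $E[\Phi\overline\Psi]$. With $a_j^\pm=E[WZ_0Z_{\pm r_j}|\I]$, stationarity gives
\[
E[\Phi\overline\Psi]=2^{d-2}\sum_{j\in J}E[\zeta_ja_j^-+\overline{\zeta_j}a_j^+].
\]
We apply the Cauchy--Schwarz inequality twice, first with suitable $\zeta_j\in\{\pm1\}$ and then with suitable $\zeta_j\in\{\pm i\}$. This shows that both $\sum_{j\in J}\norm{a_j^-+a_j^+}_1$ and $\sum_{j\in J}\norm{a_j^--a_j^+}_1$ are at most $2\norm W_2\norm{Z_0}_2^2$. The lemma follows from the triangle inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lac}]
For $Z$ as in Lemma \ref{lem:riesz} and $k\in A^{h_0}$, we have $E[Z_0Z_k|\I]=0$. The lemma with $W=1$ therefore gives $\kappa(Z)\leq c\norm{Z_0}_2^2$, with $c$ independent of $Z$. This implies (\ref{eq:trunc}). It remains to verify (\ref{eq:far}) for $Z=X^{(t)}$ and $V=V_{lex}$.

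Let $\eta_j=E[Z_0Z_{-r_j}|\F_G]$. For a finite set $J\subset\{j_0,j_0+1,\ldots\}$ and any choice of signs, Lemma \ref{lem:riesz} with $W=\sum_{j\in J}\pm\eta_j$ gives $\norm W_2^2\leq2\norm W_2\norm{Z_0}_2^2$. Thus $\norm W_2\leq2\norm{Z_0}_2^2$. It follows that
\[
\tau(h):=\sup\Big\{\Big\lVert\sum_{j\in J}\eta_j\Big\rVert_2:J\text{ finite},\ 10^j\geq h\text{ for all }j\in J\Big\}\xrightarrow[h\to\infty]{}0.
\]
Otherwise there would be infinitely many disjoint sets $J$ whose sums have norm at least some $\gamma>0$. Averaging over the signs attached to $l$ of them would give $l\gamma^2\leq4\norm{Z_0}_2^4$ for every $l$.

Let $h\geq10^{j_0}$, $N=n^m$ and $x\in D_n$. The set $J_x=\{j:10^j\geq h,\ x-r_j\in D_n\}$ has at most $\log_{10}n$ elements. By independence, $E[Z_x\varphi_x(A^h)]=0$. A Taylor expansion of $\varphi_x(V^h)-\varphi_x(A^h)$ then gives, uniformly in $x$,
\[
E[Z_x\varphi_x(V^h)]=\frac{iu}{\sqrt N}E\Big[\varphi_x(V^h)\sum_{j\in J_x}Z_xZ_{x-r_j}\Big]+\mathcal O\Big(\frac{\log^2n}N\Big).
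\]
By (\ref{eq:count}), the set $D_n\cap(x+(V^h\setminus G))$ has $\mathcal O(n^{m-0.3})$ elements. Hence (\ref{eq:var}) yields $\norm{\varphi_x(V^h)-\varphi_x(V^h\cap G)}_1=\mathcal O(n^{-0.15})$. The variable $\varphi_x(V^h\cap G)$ is $\F_{x+G}$-measurable and bounded by one. Therefore
\[
\frac1{\sqrt N}\sum_{x\in D_n}\big|E[Z_x\varphi_x(V^h)]\big|\leq|u|\tau(h)+\mathcal O(n^{-0.15}\log n)+\mathcal O(N^{-1/2}\log^2n).
\]
This proves (\ref{eq:far}), and Lemma \ref{lem:lind} completes the proof.
\end{proof}

\begin{thebibliography}{99}
\bibitem{B1982}
\textsc{Bolthausen, E.} (1982). On the central limit theorem for stationary mixing random fields. \textit{Ann. Probab.} \textbf{10} 1047--1050.

\bibitem{B1989}
\textsc{Bradley, R.~C.} (1989). A stationary, pairwise independent, absolutely regular sequence for which the central limit theorem fails. \textit{Probab. Theory Related Fields} \textbf{81} 1--10.

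\bibitem{B1997}
\textsc{Bradley, R.~C.} (1997). On quantiles and the central limit question for strongly mixing sequences. \textit{J. Theoret. Probab.} \textbf{10} 507--555.

\bibitem{B2025}
\textsc{Bradley, R.~C.} (2025). On the central limit question for strictly stationary, reversible Markov chains. arXiv:2508.12951.

\bibitem{BP2009}
\textsc{Bradley, R.~C., and Pruss, A.~R.} (2009). A strictly stationary, $N$-tuplewise independent counterexample to the central limit theorem. \textit{Stochastic Process. Appl.} \textbf{119} 3300--3318.

\bibitem{CKR2005}
\textsc{Calinescu, G., Karloff, H., and Rabani, Y.} (2005). Approximation algorithms for the 0-extension problem. \textit{SIAM J. Comput.} \textbf{34} 358--372.

\bibitem{C2009}
\textsc{Chatterjee, S.} (2009). Fluctuations of eigenvalues and second order Poincar\'e inequalities. \textit{Probab. Theory Related Fields} \textbf{143} 1--40.

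\bibitem{CSS}
\textsc{Curato, I.~V., Stelzer, R., and Str\"oh, B.} (2022). Central limit theorems for stationary random fields under weak dependence with application to ambit and mixed moving average fields. \textit{Ann. Appl. Probab.} \textbf{32} 1814--1861. Numbering as in arXiv:2007.10874.

\bibitem{D1998}
\textsc{Dedecker, J.} (1998). A central limit theorem for stationary random fields. \textit{Probab. Theory Related Fields} \textbf{110} 397--426.

\bibitem{DD2003}
\textsc{Dedecker, J., and Doukhan, P.} (2003). A new covariance inequality and applications. \textit{Stochastic Process. Appl.} \textbf{106} 63--80.

\bibitem{DMR1994}
\textsc{Doukhan, P., Massart, P., and Rio, E.} (1994). The functional central limit theorem for strongly mixing processes. \textit{Ann. Inst. Henri Poincar\'e Probab. Stat.} \textbf{30} 63--82.

\bibitem{GLV2024}
\textsc{Giraudo, D., Lesigne, E., and Voln\'y, D.} (2024). What can be the limit in the CLT for a field of martingale differences? arXiv:2405.14447.

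\bibitem{H1983}
\textsc{Herrndorf, N.} (1983). Stationary strongly mixing sequences not satisfying the central limit theorem. \textit{Ann. Probab.} \textbf{11} 809--813.

\bibitem{J1988}
\textsc{Janson, S.} (1988). Some pairwise independent sequences for which the central limit theorem fails. \textit{Stochastics} \textbf{23} 439--448.

\bibitem{V2026}
\textsc{Voln\'y, D.} (2026). On convergence to non normal laws for ergodic random fields. arXiv:2605.31085.

\bibitem{WW2013}
\textsc{Wang, Y., and Woodroofe, M.} (2013). A new condition for the invariance principle for stationary random fields. \textit{Statist. Sinica} \textbf{23} 1673--1696.

\bibitem{Z}
\textsc{Zygmund, A.} (1959). \textit{Trigonometric Series, Vol. I}, 2nd ed. Cambridge Univ. Press, Cambridge.
\end{thebibliography}
\end{document}
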